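# Complete Positional Encodings Miss Persistent Homology on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional encoding (PE) and persistent homology (PH) are known to be incomparable ways of strengthening graph neural networks. The examples behind this result in which PH wins use truncated encodings and disconnected graphs, and longer encodings separate them. We show that neither restriction is needed.

After subdivision, any filtered graphs that color refinement cannot separate occur as the first stages of the degree filtrations of connected, unattributed graphs that *complete* PEs cannot separate. The encodings may include walks of all lengths, all adjacency and Laplacian eigenspace projections, and all but $O(\sqrt n)$ raw eigenvectors. Networks of any depth may process them.

We also determine the size of the gap. With the $k$ lowest raw eigenvectors, the largest undetected difference in Betti numbers along the filtration is $\Theta(n-k)$ whenever $n-k\ge C\sqrt n$. For $k\le(1-\varepsilon)n$, the largest number of persistence diagrams among mutually indistinguishable graphs is $2^{\Theta(n)}$.

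## 1 Introduction

Message-passing graph neural networks (GNNs) distinguish no more graphs than the 1-Weisfeiler–Leman (1-WL) test (Xu et al., 2019; Morris et al., 2019). Two common remedies are to supply positional encodings built from eigenvectors or walks (Dwivedi et al., 2022), and to supply persistence diagrams (Horn et al., 2022; Immonen et al., 2023).

Verma, Souza and Garg (2025) proved that neither remedy subsumes the other. They also introduced PiPE, a model that combines the two and is more expressive than either. Their examples against PE use only eigenvectors of eigenvalue zero, or compare $C_{10}$ with $2C_5$ using walks of length four. In both cases PH wins by counting the components of the whole graph, which the full spectrum also does. Their results therefore leave open whether PH contributes anything once the encodings are long enough.

We show that it does, and that in the worst case complete encodings reveal no more about the early part of a filtration than 1-WL.

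| Separation of PH from PE | Verma et al. (2025) | This paper |
|---|---|---|
| Graphs | at least one disconnected | all connected |
| Walk length | 4 | all lengths at once |
| Raw eigenvectors | eigenvalue 0 only | the lowest $n-O(\sqrt n)$ |
| Full eigenspace projections | separate the examples | do not separate the examples |
| Hidden topology | Betti numbers of particular pairs | arbitrary barcodes |
| Size of the gap | not studied | matching bounds |

**Our contributions** are as follows.

1. (**Universality**) Every 1-WL-equivalent family of filtrations can be hidden from complete PEs (Theorem 3.2), and so can every list of barcodes (Corollary 3.3).
2. (**Tight bounds**) We determine the largest hidden difference in Betti numbers up to a constant factor (Theorem 3.4). We determine the number of hidden diagrams up to a constant in the exponent (Theorem 3.5).
3. (**Learnable encodings**) PiPE keeps its strict advantage over PE networks when the encodings are complete, even on connected regular graphs (Theorem 4.1 and Corollary 4.2).

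## 2 Background

**Notation.** Graphs are finite and simple. Graphs on which encodings are computed have no isolated vertices. We write $A$ and $D$ for the adjacency and degree matrices, and set
$$\Delta=I-D^{-1/2}AD^{-1/2},\qquad \Delta_{\rm RW}=D^{-1}A.$$
Multisets are written $\{\!\{\cdot\}\!\}$, and $\mathbf 1$ is the all-ones vector.

### 2.1 Complete positional encodings

Fix a finite set $X\subset\mathbb Q$ containing $0$. The choice $X=\{-1,0,1\}$ covers the combinatorial Laplacian, the adjacency matrix and the signless Laplacian. The *complete encoding* of a pair of vertices is the sequence
$$\rho(u,v)=\Big((\Delta^t)_{uv},\ (\Delta_{\rm RW}^t)_{uv},\ (\Delta_{\rm RW}^t)_{vu},\ ((A+xD)^t)_{uv}\Big)_{t\ge0,\ x\in X}.$$

We also allow raw eigenvectors. A *$k$-frame* $(\Lambda,U)$ consists of the diagonal matrix $\Lambda$ of the $k$ smallest eigenvalues of $\Delta$, in increasing order and including $0$, and an $n\times k$ matrix $U$ of corresponding orthonormal eigenvectors. Given a frame, define colors by
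$$\chi^0(u)=(\Lambda,U_{u,\cdot}),\qquad \chi^{\ell+1}(u)=\Big(\chi^\ell(u),\ \{\!\{(\rho(u,v),\chi^\ell(v)):v\in V\}\!\}\Big).\tag{1}$$

We write $G\equiv_kG'$ if every $k$-frame of either graph is matched by a $k$-frame of the other that gives the same color multiset in every round. Thus no choice of signs or bases provides evidence that the graphs differ. The case $k=0$ uses only $\rho$.

Refinement (1) bounds every message-passing network or graph transformer whose node and pair inputs are functions of $\chi^0$ and $\rho$. These inputs include Laplacian PE, random walk PE of any length, and PageRank, shortest-path and resistance distances. The networks include the learnable scheme LSPE of Dwivedi et al. (2022).

For a symmetric matrix $M$ with eigenspace projections $P_\lambda$, the sequence $(M^t)_{uv}=\sum_\lambda\lambda^tP_\lambda(u,v)$ determines all entries $P_\lambda(u,v)$. The traces of the powers determine the spectrum. Hence (1) also bounds the eigenspace projection test EPWL of Zhang et al. (2024), run on all the above symmetric matrices simultaneously.

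### 2.2 Persistent homology on graphs

A vertex function $f$ gives the filtration of $G$ by the subgraphs induced on $\{v:f(v)\le\alpha\}$. The diagrams $\mathcal D^0$ and $\mathcal D^1$ record the births and deaths of components and cycles. They determine the Betti numbers $\beta_0$ and $\beta_1$ of every stage. We reserve $G_{\le\alpha}$ for the *degree filtration*, in which $f(v)=\deg_G(v)$.

A *filtered graph with $h$ levels* is a nonempty graph $F$ with a map $f:V(F)\cup E(F)\to\{1,\dots,h\}$ such that $f(v)\le f(e)$ whenever $v\in e$. Its size is $|F|=|V(F)|+|E(F)|$. Filtered graphs are *1-WL equivalent* if 1-WL does not separate their vertex–edge incidence graphs, colored by side and by $f$.

Let $F^*$ be obtained by subdividing each edge $e$ with three new vertices of level $f(e)$. Let $F^*_j$ be its subgraph induced on the levels at most $j$. Subdivision does not change topology, so $(F^*_j)_j$ has the same persistent homology as $F$.

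## 3 Shortcomings of complete PE

All proofs are in Appendix B. Constants depend only on $X$ unless stated otherwise.

Statements S2 and S3 in Propositions 3.1 and 3.2 of Verma et al. say that equal encodings can coexist with different $\beta_1$ and different $\beta_0$. The following elementary observation shows that the random walk statements do not survive on connected graphs when the walks are long.

**Proposition 3.1.** *The multiset of random walk encodings $((\Delta_{\rm RW}^t)_{vv})_{1\le t\le n}$ of an $n$-vertex graph determines $\beta_0$. If the graph is connected, it also determines $\beta_1$.*

A separation from complete encodings must therefore come from the intermediate stages of a filtration. Our main theorem shows that these stages can be prescribed almost freely.

**Theorem 3.2 (Hiding a filtration).** *There is a constant $C$ with the following property. Let $\mathcal F$ be a family of pairwise 1-WL-equivalent filtered graphs with $h$ levels, size $s$ and maximum degree at most $\delta$, where $\delta\ge1$. Let $n\ge1$ and $k\ge0$ satisfy*
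$$n-k\ \ge\ C\,h\,(s+\delta\sqrt n).$$
*Then there are connected unattributed $n$-vertex graphs $G_F$, for $F\in\mathcal F$, such that:*

1. *$G_F\equiv_kG_{F'}$ for all $F,F'\in\mathcal F$;*
2. *$G_F$ contains $F^*$ as an induced subgraph, and $(G_F)_{\le\lfloor n/4\rfloor+j}=F_j^*$ for $0\le j\le h$.*

Refinement (1) simulates 1-WL on every stage of the degree filtration. The hidden subgraphs must therefore be 1-WL equivalent. The theorem says that, up to subdivision and a shift of levels, this is the only obstruction.

The proof places a bundle of signed detours beside each hidden connection. Their contributions to the resolvents of all the operators cancel the contribution of the connection itself. The detours have higher degree, so the degree filtration meets the hidden graph first.

**Corollary 3.3 (Arbitrary barcodes).** *Let $h\ge2$, and let $\mathcal B_1,\dots,\mathcal B_m$ be any finite multisets of integer pairs $(b,d)$ with $1\le b<d\le h$. For all large $n$ there are connected $n$-vertex graphs $G_1\equiv_k\dots\equiv_kG_m$, with $k=n-O(\sqrt n)$, such that the off-diagonal points of $\mathcal D^0(G_i,\deg)$ that die by time $\lfloor n/4\rfloor+h$ are exactly $\mathcal B_i$, shifted by $\lfloor n/4\rfloor$. The implied constant depends on $h$ and the barcodes.*

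In the other direction, $K_{3,3}$ and the triangular prism have equal degree diagrams but different three-step return probabilities (compare Proposition 3.6 of Verma et al.). Hence **degree-based PH and complete PE are incomparable on connected unattributed graphs**.

### 3.1 How much topology is missed

For $i\in\{0,1\}$, let $\mathrm{gap}_i(n,k)$ be the maximum of $|\beta_i(G_{\le\alpha})-\beta_i(G'_{\le\alpha})|$ over all $\alpha$ and all connected $n$-vertex graphs $G\equiv_kG'$.

**Theorem 3.4 (Eigenvectors versus Betti numbers).** *For all $0\le k\le n$ we have $\mathrm{gap}_i(n,k)\le n-k$. There are constants $c,C'>0$ such that*
$$\mathrm{gap}_i(n,k)\ge c\,(n-k)\qquad\text{whenever } n-k\ge C'\sqrt n.$$
*In the examples, the vertices of minimum degree induce one cycle in $G$ and more than $c(n-k)$ disjoint cycles in $G'$.*

So each omitted eigenvector can hide a constant fraction of a homology class, and never more than one class. We next count entire diagrams.

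**Theorem 3.5 (Number of hidden diagrams).**

1. *There are constants $c,C'>0$ such that, whenever $n-k\ge C'\sqrt n$, some $\equiv_k$-class of connected $n$-vertex graphs has at least $2^{c(n-k)}$ distinct diagrams $\mathcal D^0(\cdot,\deg)$.*
2. *Any family of $n$-vertex graphs with vertex functions that are 1-WL equivalent as colored graphs has at most $8^n$ distinct pairs $(\mathcal D^0,\mathcal D^1)$.*

For fixed $\varepsilon>0$ and $k\le(1-\varepsilon)n$, the maximum number of degree diagrams in a class is thus $2^{\Theta(n)}$. In the worst case, complete PEs leave the same order of bits undetermined as 1-WL does.

The graphs above are dense, but a linear gap does not require density.

**Corollary 3.6 (Bounded degree).** *For each $\varepsilon\in(0,1)$ and infinitely many $n$, there are connected $n$-vertex graphs $G\equiv_kG'$ with $k\ge(1-\varepsilon)n$ and maximum degree $O(\varepsilon^{-2})$, whose minimum-degree subgraphs differ by $\Omega(\varepsilon^2n)$ in both Betti numbers.*

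Some restriction on the operators is necessary in Theorem 3.2.

**Proposition 3.7.** *Suppose instead that $X\subset\mathbb R$ contains $0$ and either is infinite or contains a transcendental number. Then $G\equiv_0G'$ implies that their minimum-degree subgraphs have the same number of components.*

## 4 Consequences for persistence-informed encodings

PiPE applies a learnable filtering function to the base encodings, vectorizes the resulting diagrams, and passes them to a GNN and to its readout. When the filtration comes from the encoding itself, we can use regular graphs. On these, every matrix in our list is an affine function of $A$, and the restriction on $X$ disappears.

**Theorem 4.1 (Regular graphs).** *Let $\mathcal F$ be a family of pairwise 1-WL-equivalent filtered graphs with $h$ levels, and let $k\ge0$. There are connected regular graphs $G_F$, for $F\in\mathcal F$, and thresholds $\alpha_1<\dots<\alpha_h$ such that:*

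1. *$G_F\equiv_kG_{F'}$ for all $F,F'\in\mathcal F$, even with $X=\mathbb R$;*
2. *the set $\{v:-(\Delta_{\rm RW}^3)_{vv}\le\alpha_j\}$ induces $F_j^*$ in $G_F$, for $1\le j\le h$.*

This removes the short-encoding and disconnectedness restrictions from Propositions 3.4 and 4.1 of Verma et al.

**Corollary 4.2.** *One topological layer of PiPE separates each of the following pairs, while no network bounded by (1) does, at any depth.*

1. *With Laplacian PE as base encoding: a pair of connected $n$-vertex graphs, whenever $1\le k\le n-C'\sqrt n$.*
2. *With random walk PE of any length at least three as base encoding: a pair of connected regular graphs, for each $k$. The pair does not depend on the walk length.*

## 5 Conclusion and limitations

The advantage of PH over PE survives complete encodings, unbounded depth and connectedness. Up to subdivision, the filtrations that can be hidden are limited only by 1-WL, and the hidden difference in Betti numbers is proportional to the number of omitted eigenvectors.

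We do not determine $\mathrm{gap}_i(n,k)$ when $n-k=o(\sqrt n)$. Nor do we know whether Theorem 3.2 extends to irrational algebraic elements of $X$. Refinement (1) does not cover networks that run a separate GNN for each marked vertex; such networks can explore the components of a sublevel set directly. All results concern worst-case expressivity, and we make no empirical claims.

## Appendix A. Related works

**Graph positional encodings.** Zhang et al. (2024) bound spectrally invariant architectures by EPWL and place EPWL strictly below 3-WL. Rattan and Seppelt (2023), Arvind et al. (2023) and Gai et al. (2025) locate related invariants in the WL hierarchy, the last through homomorphism counts. Hordan et al. (2026) prove incompleteness even on graphs with simple spectrum. These works produce indistinguishable graphs but do not prescribe their persistent homology.

Flora et al. (2026) show that $\Omega(n)$ lowest eigenspaces, or walks of length $\Omega(n)$, can fail on pairs that complete encodings separate. Our pairs resist the complete encodings and $n-O(\sqrt n)$ raw eigenvectors together.

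**Persistent homology on graphs.** Immonen et al. (2023) characterize color-based filtrations, and Ballester and Rieck (2024) compare PH with WL tests. Ji et al. (2025) and Franco et al. (2026) enrich diagrams with spectra and messages computed *along* a filtration. Our results show that spectral data of the whole graph cannot replace such computations. The closest work is Verma et al. (2025), whose separations we strengthen.

**Techniques.** Our construction combines four classical ideas.

- Complementing blocks of an equitable partition is in the spirit of Godsil and McKay (1982).
- Confining a resolvent by destructive interference is the mechanism of Aharonov–Bohm cages (Vidal et al., 1998).
- The alternating sum in Lemma B.2 is a switching component from discrete tomography (see Hajdu and Tijdeman, 2001).
- The padding graph in Lemma B.3 comes from the complement of a net graph (Bruck, 1963).

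## Appendix B. Proofs

### B.1 The construction

**Templates.** A *template* is a family of bipartite graphs $B$. We call their vertices *terminals*, their two sides *tails* and *heads*, and their edges *links*. The terminals of each member are partitioned into cells, indexed in the same way across the family, such that:

- each cell lies in one side, and its side and size do not depend on $B$;
- the number of neighbors in a cell $S'$ of a vertex in a cell $S$ depends only on $(S,S')$.

The *type* $\tau$ of a link is the pair of cells containing its tail and head. We consider only types that occur.

We use a standard fact (Ramana et al., 1994). In 1-WL-equivalent colored graphs, corresponding stable color classes have equal sizes and equal initial colors, and the number of neighbors a vertex has in a class depends only on the two classes. Thus the incidence graphs of 1-WL-equivalent filtered graphs form a template, with tails $V(F)$, heads $E(F)$, and levels constant on cells.

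**Gadgets and the core.** A *gadget* consists of a finite set $\mathcal I$, a sign vector $\sigma\in\{\pm1\}^{\mathcal I}$, and a symmetric matrix $\Theta\in\{0,\pm1\}^{\mathcal I\times\mathcal I}$ with zero diagonal.

The *core* of $B$ consists of the terminals and one vertex $(e,i)$ for each link $e$ and each $i\in\mathcal I$. Its cells are the terminal cells and the sets $(\tau,i)=\{(e,i):e\text{ has type }\tau\}$. Let $n_c$ be its number of vertices.

Define a symmetric matrix $W$ on the core as follows. For each link $e$ with tail $a$ and head $b$, put
$$W_{(e,i),a}=1,\qquad W_{(e,i),b}=\sigma_i,\qquad W_{(e,i),(e,j)}=\Theta_{ij}.$$
All other entries are zero. Let $w\ge1$ be an integer bounding the absolute row sums of $W$.

The block of $W$ between two cells has all its entries in $\{0,1\}$ or all its entries in $\{0,-1\}$. Diagonal blocks vanish. Add $1$ to every entry of each block that contains a $-1$. The result is the adjacency matrix of a simple graph, the *core graph*.

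**Completions.** A *completion* adds a graph on a set of new *padding* vertices and joins each padding vertex to a union of core cells. These choices are the same for every $B$, and must leave no isolated vertex. Call the resulting graph $G_B$.

Each padding vertex is a cell by itself, and we extend $W$ by zeros. Then
$$A=W+K,\tag{2}$$
where $K$ is constant on each block, with values independent of $B$. Degrees are constant on cells and independent of $B$. Write $D_\tau$ for the diagonal $\mathcal I\times\mathcal I$ matrix of the degrees of the cells $(\tau,i)$.

**Lemma B.1 (Cancellation).** *Suppose that a completion satisfies the following conditions.*

*(i) For each type $\tau$ and all large real $z$,*
$$\mathbf 1^\top(\Theta+xD_\tau+yI)^{-1}\sigma=0$$
*holds at $(x,y)=(z,0)$ and at $(x,y)=(x_0,z)$ for each $x_0\in X$.*

*(ii) For some $\gamma>0$, all core vertices have degree greater than $w/\gamma$, and each $G_B$ has a subspace $Z\subseteq\mathbb R^V$ of dimension at least $k$ on which $\xi^\top A\xi\ge\gamma\,\xi^\top D\xi$.*

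*Then $G_B\equiv_kG_{B'}$ for all members $B,B'$.*

*Proof.* **Step 1: local matrices.** The *ends* of $(e,i)$ are the tail and head of $e$. A terminal is its own only end, and a padding vertex has none. Let $\mathrm{rel}(u,v)\subseteq\{\text{tail},\text{head}\}$ record which ends $u$ and $v$ share.

Call a family of matrices indexed by $B$ *local* if the $(u,v)$ entry is a function of $(\mathrm{cell}(u),\mathrm{cell}(v),\mathrm{rel}(u,v))$ that does not depend on $B$. The matrices $I,D,W,K,A$ are local. We claim:

> (★) The number of vertices $v$ in a cell $S'$ with $\mathrm{rel}(u,v)=R$ depends only on $\mathrm{cell}(u)$, $S'$ and $R$.

Let $a$ be an end of $u$. The number of $v\in S'$ having $a$ as an end is $1$ if $S'$ is the cell of $a$. It is the number of links of type $\tau$ at $a$ if $S'=(\tau,i)$, and it is $0$ otherwise. The number of $v\in S'$ sharing two ends with $u$ is $1$ if the cells of $u$ and $v$ are gadget cells of the same type, and $0$ otherwise. These numbers and $|S'|$ depend only on the cells, so inclusion–exclusion proves (★).

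Let $\mathcal U$ be the space of vectors that are constant on cells. By (★), a local matrix preserves $\mathcal U$, and its action there does not depend on $B$. If it is symmetric, it also preserves $\mathcal U^\perp$. Vectors in $\mathcal U^\perp$ are supported on the core and are annihilated by $K$.

**Step 2: the signed resolvent is local.** Let $Y$ be $zD$ or $x_0D+zI$. Take $z$ large enough that (i) holds and that $W+Y$ and $A+Y$ are positive definite. On the padding, $W+Y$ is diagonal and decoupled from the core. On the core, list the terminals first and write
$$W+Y=\begin{pmatrix}Y_T&H^\top\\H&\Gamma\end{pmatrix}.$$
Here $Y_T$ is diagonal. The matrix $\Gamma$ is block diagonal, with one block $\Gamma_\tau=\Theta+xD_\tau+yI$ for each link of type $\tau$.

Consider the Schur complement $Y_T-H^\top\Gamma^{-1}H$. Its entry at distinct terminals is zero unless they form a link. For a link it is $-\mathbf 1^\top\Gamma_\tau^{-1}\sigma$, which is zero by (i). So the Schur complement is diagonal.

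Its entry $\kappa_a>0$ at a tail $a$ is $Y_{aa}$ minus the sum of $\mathbf 1^\top\Gamma_\tau^{-1}\mathbf 1$ over the links at $a$. At a head, replace $\mathbf 1$ by $\sigma$. Hence $\kappa_a$ depends only on the cell of $a$.

Let $\mathbf e_a$ be the unit vector of the terminal $a$. On the core, block inversion gives
$$(W+Y)^{-1}=\begin{pmatrix}0&0\\0&\Gamma^{-1}\end{pmatrix}+\sum_a\kappa_a^{-1}\,\zeta_a\zeta_a^\top,\qquad \zeta_a=\begin{pmatrix}\mathbf e_a\\-\Gamma^{-1}H\mathbf e_a\end{pmatrix}.$$
The first term is local. The vector $\zeta_a$ is supported on the vertices that have $a$ as an end. Its value is $1$ at $a$. At $(e,i)$ its value is $-(\Gamma_\tau^{-1}\mathbf 1)_i$ or $-(\Gamma_\tau^{-1}\sigma)_i$, according as $a$ is the tail or the head of $e$.

The $(u,v)$ entry of the sum therefore has one term for each shared end, and that term is determined by the cells of $u$ and $v$. So $(W+Y)^{-1}$ is local.

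**Step 3: $\rho$ is local.** By (2), the matrices $A+Y$ and $W+Y$ agree on $\mathcal U^\perp$. The difference of their inverses thus vanishes on $\mathcal U^\perp$, and it acts on $\mathcal U$ independently of $B$. This difference is therefore constant on blocks, with values independent of $B$. Hence $(A+Y)^{-1}$ is local.

For large $z$ we have
$$(A+x_0D+zI)^{-1}=\sum_{t\ge0}\frac{(-1)^t(A+x_0D)^t}{z^{t+1}},\qquad (A+zD)^{-1}D=\sum_{t\ge0}\frac{(-1)^t\Delta_{\rm RW}^t}{z^{t+1}}.$$
Comparing coefficients shows that all powers of $A+x_0D$ and of $\Delta_{\rm RW}$ are local. So are their transposes, and so is $\Delta^t=D^{1/2}(I-\Delta_{\rm RW})^tD^{-1/2}$. Thus every coordinate of $\rho$ is local.

**Step 4: frames.** For nonzero $\xi\in\mathcal U^\perp$, condition (ii) gives
$$\xi^\top A\xi=\xi^\top W\xi\le w\|\xi\|^2<\gamma\,\xi^\top D\xi.$$
Both $\Delta$ and $D^{1/2}$ preserve $\mathcal U$ and $\mathcal U^\perp$. So all eigenvalues of $\Delta$ on $\mathcal U^\perp$ exceed $1-\gamma$.

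By the Courant–Fischer theorem applied to $D^{1/2}Z$, the $k$ smallest eigenvalues of $\Delta$ are at most $1-\gamma$. Every column of every $k$-frame therefore lies in $\mathcal U$. The cell sizes and the action of $\Delta$ on $\mathcal U$ do not depend on $B$. So the same functions on cells form a $k$-frame of every member.

With these matching frames, $\chi^0$ is a function of the cell that does not depend on $B$. By Step 3, (★) and induction, the same holds for every $\chi^\ell$. The cell sizes agree, so the color multisets agree. ∎

The next lemma supplies a gadget that satisfies (i) although one of its vertices has lower degree than all the others. Write each $x\in X$ as $p_x/q_x$ with integers $p_x$ and $q_x\ge1$. Put $P=\sum_x|p_x|$ and $Q=\sum_xq_x$.

**Lemma B.2 (Gadget).** *For every even $g\ge2$ there is a gadget with $|\mathcal I|=O(g)$ and a distinguished index $o$, such that $\sigma_o=1$ and row $o$ of $\Theta$ is zero. For every integer base degree $d\ge1$ there is a diagonal integer matrix $D_\tau$ that satisfies (i) and has these properties:*

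- *the index $o$ has degree $d$;*
- *every other index has degree in $[d+g,\ d+gQ]$ or in $[2d,\ 2d+2gQ]$;*
- *some index of sign $-1$ has degree in $[d+g,\ d+gQ]$.*

*Proof.* For $J\subseteq X$ and $\omega\in\{1,2\}$, put
$$\theta_{J,\omega}=-\omega g\sum_{x\in J}p_x,\qquad d_{J,\omega}=\omega\Big(d+g\sum_{x\in J}q_x\Big),$$
$$c_{J,1}=(-1)^{|J|},\qquad c_{J,2}=-2(-1)^{|J|}.$$

The pair $(\emptyset,1)$ contributes the single index $o$. Let $m=2gP+3$. Every other pair $(J,\omega)$ contributes two groups of indices: one of size $m+c_{J,\omega}$ with sign $+1$, and one of size $m$ with sign $-1$. All indices coming from $(J,\omega)$ get degree $d_{J,\omega}$.

The number $|\theta_{J,\omega}|$ is even and smaller than both group sizes. So each group carries a $|\theta_{J,\omega}|$-regular circulant graph. On the group, let $\Theta$ be the adjacency matrix of this graph times the sign of $\theta_{J,\omega}$. Between groups, let $\Theta$ be zero. The size bound and the three listed properties follow; the last uses $X\ne\emptyset$.

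The indicator vector of each group is an eigenvector of both $\Theta$ and $D_\tau$. Hence
$$\mathbf 1^\top(\Theta+xD_\tau+yI)^{-1}\sigma=\sum_{J,\omega}\frac{c_{J,\omega}}{\theta_{J,\omega}+x\,d_{J,\omega}+y}.$$

Suppose $x\in X$. Adding $x$ to a set $J$ that does not contain it reverses the sign of the numerator. It changes the denominator by $\omega g(xq_x-p_x)=0$. So the terms cancel in pairs.

Suppose $y=0$. Passing from $(J,1)$ to $(J,2)$ multiplies the numerator by $-2$ and the denominator by $2$. Again the terms cancel in pairs. ∎

**Lemma B.3 (Padding).** *Suppose $k\ge0$ and $n-k\ge8n_c+40w\sqrt n$. Assign each core cell an integer target degree in $(n/4,\,3n/4]$. Then there is a completion into connected $n$-vertex graphs that attains these degrees, satisfies (ii), and gives every padding vertex degree greater than $n/2$.*

*Proof.* By Bertrand's postulate, choose a prime $p$ with $\sqrt n<p\le2\sqrt n$. Let $\nu=4w+1$. Then $n_c\le n/8$ and $\nu p\le10w\sqrt n\le n/4$. In particular $\nu<p$.

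Take any $n-n_c$ points of the plane $\mathbb F_p^2$ as padding vertices, and choose $\nu$ parallel classes of lines. Join two padding vertices unless they lie on a common chosen line. Each then has at least $n-n_c-\nu p\ge5n/8$ padding neighbors, so the padding graph is connected.

Each target exceeds $n_c$ and is at most $n-n_c$. We can therefore join each core cell completely to a nonempty set of padding vertices of exactly the size needed to reach its target. The resulting graphs are connected.

Let $N$ be the incidence matrix between the padding vertices and the $\nu p$ chosen lines. The padding graph has adjacency matrix
$$\mathbf 1\mathbf 1^\top+(\nu-1)I-NN^\top.$$
Let $Z=\ker N^\top$, extended by zero on the core. Then $\dim Z\ge n-n_c-\nu p\ge k$. A vector $\xi\in Z$ sums to zero on every line of a parallel class, so $\mathbf 1^\top\xi=0$. It follows that
$$\xi^\top A\xi=4w\|\xi\|^2\ge\frac{4w}{n}\,\xi^\top D\xi.$$
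Take $\gamma=4w/n$. All core degrees exceed $n/4=w/\gamma$, so (ii) holds. ∎

### B.2 Proof of Proposition 3.1

Summing the encodings gives $\operatorname{tr}\Delta_{\rm RW}^t$ for $t\le n$. Newton's identities then give the characteristic polynomial, in which the root $1$ has multiplicity $\beta_0$. By the Cayley–Hamilton theorem, each encoding extends uniquely to all $t$.

If the graph is connected, the Cesàro limit of $(\Delta_{\rm RW}^t)_{vv}$ is $\pi_v=\deg(v)/(2|E|)$. The encodings therefore determine
$$\sum_v\pi_v(\Delta_{\rm RW}^2)_{vv}=\frac1{2|E|}\sum_v\sum_{u\sim v}\frac1{\deg(u)}=\frac n{2|E|},$$
and with it $\beta_1=|E|-n+1$. ∎

### B.3 Proof of Theorem 3.2

Use the template of incidence graphs and the gadget of Lemma B.2 with $g=2h$. We may assume that $\delta$ is an integer. Then $n_c\le3s|\mathcal I|=O(hs)$, and we may take $w=2\delta|\mathcal I|=O(h\delta)$. For $C$ large enough, the hypothesis gives
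$$n-k\ge8n_c+40w\sqrt n\qquad\text{and}\qquad h+gQ\le n/8.$$

Put $d_0=\lfloor n/4\rfloor$. Give a terminal of level $j$ the target degree $d_0+j$. On a link whose head has level $j$, use the degrees of Lemma B.2 with base degree $d_0+j$. All targets are constant on cells and lie in $(n/4,3n/4]$. Lemma B.3 provides a connected completion, and Lemma B.1 proves claim 1.

Call the terminals and the vertices $(e,o)$ *visible*. Every other core vertex has degree at least
$$\min\{d_0+1+g,\ 2d_0+2\}>d_0+h.$$
Every padding vertex has degree greater than $n/2>d_0+h$.

No two terminals are adjacent, and the only core neighbors of $(e,o)$ are the two ends of $e$. The visible vertices therefore induce the incidence graph of $F$ with every link subdivided once, which is $F^*$. A vertex of level $j$ in $F^*$ has degree $d_0+j$ in $G_F$. This proves claim 2. ∎

### B.4 Proof of Corollary 3.3

Let $\mu_i(b,d)$ be the multiplicity of $(b,d)$ in $\mathcal B_i$, and let $\mu$ be the largest of all these multiplicities.

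The filtered graph $F_i$ has one component for every pair $1\le b<d\le h$. At level $b$, take a 2-regular graph on $3(\mu+1)$ vertices with exactly $\mu_i(b,d)+1$ cycles. At level $d$, add an apex and join it to all these vertices.

For each pair $(b,d)$, take as cells the cycle vertices, the cycle edges, the apex and the apex edges. The cell sizes and incidence numbers do not depend on $i$, so the $F_i$ are 1-WL equivalent.

The component for $(b,d)$ has $\mu_i(b,d)$ zero-dimensional bars $(b,d)$ and one infinite bar. So the finite off-diagonal bars of $F_i$ are exactly $\mathcal B_i$. Now apply Theorem 3.2. The bars that die by a given time depend only on the filtration up to that time. ∎

### B.5 Proof of Theorem 3.4

**Lower bound.** Let $C$ be the constant of Theorem 3.2, and suppose $n-k\ge48C\sqrt n$. Put $t=\lfloor(n-k)/(12C)\rfloor\ge4$. Take $F=C_{3t}$ and $F'=tC_3$ with a single level. They are 1-WL equivalent, with $s=6t$ and $\delta=2$.

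Since $C(6t+2\sqrt n)\le n-k$, Theorem 3.2 applies. The minimum-degree subgraphs are one cycle and $t$ disjoint cycles. Both Betti numbers differ by $t-1\ge(n-k)/(24C)$.

**Upper bound.** Let $G\equiv_kG'$, and choose matching frames. Identify the vertex sets by a bijection that preserves $\chi^2$. The color $\chi^2(u)$ determines the row $U_{u,\cdot}$, the degree of $u$, and the multiset of degrees of its neighbors.

The graphs therefore share $D$, $U$ and $\Lambda$. So the matrix
$$\Delta-\Delta'=D^{-1/2}(A'-A)D^{-1/2}$$
annihilates the $k$ columns of $U$, and $\operatorname{rank}(A'-A)\le n-k$.

The subgraphs $G_{\le\alpha}$ and $G'_{\le\alpha}$ have the same vertex set, and each vertex has the same degree in both. Their combinatorial Laplacians thus differ by a principal submatrix of $A'-A$. The nullities of these Laplacians are the two values of $\beta_0$, so these differ by at most $n-k$. The subgraphs have equally many vertices and edges, so $\beta_1$ differs by the same amount. ∎

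### B.6 Proof of Theorem 3.5

**Part 1.** Consider disjoint unions of $t$ numbered pieces, each equal to $C_8$ or $2C_4$. In each piece, take the four tails as one cell and the four heads as another. The $2^t$ choices form a template.

Use Lemma B.2 with $g=2$, so that $n_c=O(t)$ and $w=O(1)$. In piece $j$, use
$$d_j=\lfloor n/4\rfloor+j(2Q+1)$$
as both the terminal degree and the base degree.

If $C'$ is large enough, we can choose $t=\Omega(n-k)$ so that the inequality in Lemma B.3 holds and $(t+1)(2Q+1)\le n/8$. All targets then lie in $(n/4,3n/4]$. Lemmas B.3 and B.1 give $2^t$ connected graphs in one $\equiv_k$-class.

Consider the stage at threshold $d_j\le3n/8$. It contains no padding vertex, and the core graph has no edges between different pieces. So we can count components piece by piece.

- A piece with index greater than $j$ contributes no vertices.
- Piece $j$ contributes only its visible vertices. They form one component for $C_8$ and two for $2C_4$.
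- A piece with index less than $j$ contributes one component. It contains all its visible vertices and a gadget vertex of sign $-1$. That vertex is adjacent to three of the four heads, so it meets every cycle of the piece. Every other gadget vertex present is adjacent to its tail.

Thus $\beta_0$ at threshold $d_j$ is $j$ or $j+1$, according to the choice made in piece $j$. The $2^t$ diagrams are distinct.

**Part 2.** For $\alpha\ge f(v)$, let $m_\alpha(v)$ be the minimum of $f$ on the component of $v$ at stage $\alpha$. The 1-WL color of $v$ after $n$ rounds determines the sequences of $f$-values along walks of length at most $n$ from $v$. It therefore determines $m_\alpha(v)$ for every $\alpha$.

Let $\eta(v)$ be the least $\alpha\ge f(v)$ with $m_\alpha(v)<f(v)$, or $\infty$ if there is none. The set
$$\mathcal S=\{(f(v),\eta(v)):v\in V\}\ \cup\ \{(m_{f(v)}(v),f(v)):v\in V\}$$
has at most $2n$ elements and is the same throughout the family.

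We claim that every off-diagonal point $(b,d)$ of $\mathcal D^0$ lies in $\mathcal S$. If $d=\infty$, take $v$ to be a minimizer of $f$ in the corresponding component. Otherwise, a component $T$ of the subgraph on $\{f<d\}$, with minimum $b$, merges at time $d$ with another such component. Let $T'$ be the resulting component. There are two cases.

- If $\min_{T'}f<b$, then a minimizer $v$ of $f$ in $T$ has $(f(v),\eta(v))=(b,d)$.
- If $\min_{T'}f=b$, choose $v\in T'$ with $f(v)=d$. Such a vertex exists because a merge occurred. Then $(m_{f(v)}(v),f(v))=(b,d)$.

There are at most $n$ off-diagonal points, so there are at most $\binom{3n}{n}\le8^n$ possibilities for their multiset.

The numbers of vertices and edges at each stage are the same throughout the family. Together with the off-diagonal points, they determine any diagonal points and the value of $\beta_1$ at each stage. Cycles in a graph never die, so this determines $\mathcal D^1$. ∎

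### B.7 Proof of Corollary 3.6

Apply the construction of Section B.3 to $C_6$ and $2C_3$ with one level. Choose $n_0=\Theta(\varepsilon^{-2})$ and $k_0=n_0-O(\sqrt{n_0})$ so that $k_0-1\ge(1-\varepsilon)n_0$.

For each of the two resulting graphs, take $t$ disjoint copies. Choose the same padding vertex in every copy, and join the chosen vertices in a path. This gives connected graphs on $n=tn_0$ vertices with maximum degree at most $n_0+1$.

These graphs form a completion of the template made of $t$ copies with separate cells. Core degrees are unchanged, so (i) still holds. For (ii), keep $\gamma$, and in each copy take the vectors of $Z$ that vanish at the chosen vertex. Their direct sum has dimension at least $t(k_0-1)$. On it, the new edges change neither quadratic form.

Lemma B.1 now gives $\equiv_k$ with $k=t(k_0-1)\ge(1-\varepsilon)n$. The minimum-degree subgraphs consist of $t$ and $2t$ cycles, and $t=\Omega(\varepsilon^2n)$. ∎

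### B.8 Proof of Proposition 3.7

Each entry $((A+xD)^t)_{uv}$ is a polynomial in $x$ with integer coefficients. Under either assumption on $X$, the encoding $\rho(u,v)$ determines this polynomial. For every real $x$, it therefore determines the rational function $y\mapsto((A+xD+yI)^{-1})_{uv}$.

Let $d$ be the common minimum degree. Let $S$ be the set of vertices of degree $d$, and let $A_S$ be the adjacency matrix they induce. For $z>n$ and $u,v\in S$, block inversion gives
$$\lim_{x\to+\infty}\big((A+x(D-dI)+zI)^{-1}\big)_{uv}=\big((A_S+zI)^{-1}\big)_{uv}.$$
The right side vanishes for all $z>n$ exactly when no walk inside $S$ joins $u$ to $v$.

Hence $\chi^2(u)$ determines the size of the component of $u$ in the subgraph induced on $S$. Summing the reciprocals of these sizes over $S$ gives the number of components. ∎

### B.9 Proof of Theorem 4.1

Use the template of incidence graphs and the gadget with $\mathcal I=\{o,o'\}$, $\sigma=(1,-1)$ and $\Theta=0$. The core graph is bipartite between terminals and gadget vertices. As before, the visible vertices induce $F^*$. Fix an even integer $r\ge3n_c+2h+k+2$.

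**First padding layer.** For each core cell $S$, with degree $d_S$ in the core graph, add a set $P_S$ of $r-d_S$ new vertices, each joined to all of $S$. If $S$ is visible and has level $j$, put a matching with $n_c+h+1-j$ edges inside $P_S$. The choice of $r$ leaves room for it. Every core vertex now has degree $r$.

**Second padding layer.** Give each vertex of the first layer one stub for each edge it lacks to reach degree $r$. Each has at least two stubs. The total number of stubs is even because $r$ is even.

Pair the stubs, first linking all first-layer vertices in a cycle and then arbitrarily. For each pair, add a *connector*: a copy of $K_{r,r}$ with one edge removed, whose two deficient vertices are attached to the two stubs. Make the same choices for every $F$. The resulting completion is simple, connected and $r$-regular.

**Equivalence.** Since $D_\tau=rI$, the expression in (i) equals $(1-1)/(xr+y)=0$. For (ii), take $w=n_c$ and $\gamma=1/2$, so that $r>w/\gamma$.

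There are at least $r-n_c\ge k$ connectors, and no edge joins two of them. On the span of their indicator vectors,
$$\xi^\top A\xi=(1-r^{-2})\,\xi^\top D\xi\ge\gamma\,\xi^\top D\xi.$$
Lemma B.1 applies with $X=\{0\}$. The entries $(A^t)_{uv}$ determine all entries $((A+xrI)^t)_{uv}$, so claim 1 holds with $X=\mathbb R$.

**The filtration.** We count the triangles at each vertex.

- For a core vertex in $S$, the only edges within its neighborhood are those of the matching in $P_S$. So a visible vertex of level $j$ lies in $n_c+h+1-j>n_c$ triangles, and every other core vertex lies in none.
- A triangle at a vertex of $P_S$ must use its matching partner and a vertex of $S$. There are at most $n_c$ of these.
- A connector vertex lies in no triangle, because the connector is bipartite and its two attached vertices are nonadjacent.

In an $r$-regular graph, $(\Delta_{\rm RW}^3)_{vv}$ is $2/r^3$ times the number of triangles at $v$. Claim 2 follows with $\alpha_j=-2(n_c+h+1-j)/r^3$. ∎

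### B.10 Proof of Corollary 4.2

For part 1, take the pair from Theorem 3.4. The first column of any frame has entries $\pm\sqrt{\deg(v)/(2|E|)}$, and the two graphs have equally many edges. The absolute value of the first coordinate therefore induces the degree filtration, with the same reparametrization in both graphs.

For part 2, apply Theorem 4.1 to $C_6$ and $2C_3$ with one level. Filter by the negative of the third random walk coordinate.

In each case, $\beta_0$ differs at some common threshold $\alpha$. Let the vectorization send a point $(b,d)$ of $\mathcal D^0$ to $1$ if $b\le\alpha<d$, and to $0$ otherwise. Only finitely many inputs occur, so a multilayer perceptron can realize this map.

The pooled topological embedding of PiPE is then a fixed positive multiple of $\beta_0$ at $\alpha$. This holds however ties are broken when diagram points are assigned to vertices. So PiPE separates the pair. The pair is $\equiv_k$-equivalent, so no network bounded by (1) separates it. ∎
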